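\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\gf}{\mathsf{g}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Complex Approximate Message Passing with Non-separable Denoising Beyond the Proportional Regime}
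\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kunde, Mirri, Chamberland, and Paolini recently formulated state evolution for complex approximate message passing (AMP) with non-separable Lipschitz denoisers, when the number $N$ of unknowns is proportional to the number $n$ of measurements.
This article extends the range to all $N=e^{o(n)}$ and gives a finite-sample tail bound.
The denoisers are scaled with the observed residual, their Jacobians along the orbit must have Frobenius norm $o(n)$, and the state evolution covariances must not be too close to singular.
The Onsager term is the empirical Wirtinger divergence, which is not assumed to be continuous, bounded, or concentrated.
The Jacobian condition is automatic when $N=o(n^2)$, for every convex penalty when $N=o(n^3)$, and for the sparse group LASSO with groups of size $o(n)$ over the entire range.
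Counterexamples show that the thresholds $o(n)$ and $o(n^3)$ are sharp, and that a deterministic Onsager term can fail.
They also show that nonsingularity cannot be omitted, even when $N=n$, so that the earlier theorem needs an additional hypothesis.
\end{abstract}

\begin{IEEEkeywords}
Approximate Message Passing, State Evolution, Non-Separable Denoisers, Sublinear Sparsity, Sparse Group LASSO, Wirtinger Derivatives.
\end{IEEEkeywords}

\section{Introduction}

Approximate message passing (AMP) alternates products by a random matrix with denoising steps~\cite{DMM}.
Its appeal is that a low-dimensional recursion, \emph{state evolution} (SE), predicts the statistics of every iterate~\cite{Bol,BM}.
The theory began with real, separable denoisers.
It has since reached complex signals~\cite{CAMP} and non-separable denoisers~\cite{BMN,GB}.
Kunde, Mirri, Chamberland, and Paolini~\cite{KMCP} combine these two extensions.
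Their main theorem asserts SE, in probability, for uniformly Lipschitz complex denoisers and an $n\times N$ Gaussian matrix with $n/N\to\delta\in(0,\infty)$.

Many applications lie outside this proportional regime.
In unsourced random access, which motivates~\cite{KMCP}, the number of preambles is exponential in the number of bits that each one carries.
A $k$-sparse vector needs about $k\log(N/k)$ measurements, and a $d\times d$ matrix of bounded rank needs about $d=\sqrt N$.
When $n/N\to0$, SE has been proved for particular denoisers: the section-wise decoder of sparse superposition codes~\cite{RGV}, and separable denoisers for sparse regression~\cite{Tak,LW}.
We know of no result for general non-separable denoisers that allows $N$ to be an arbitrary power of $n$.
The sharpest non-separable bound known to us, due to Reeves~\cite{Ree}, loses a factor of the operator norm at each iteration, and here that norm is of order $\sqrt{N/n}$.
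Recent extensions to non-Gaussian matrices~\cite{LWF} and to discontinuous scalar denoisers~\cite{RTA} keep the dimensions proportional.

A second question concerns the Onsager term.
The recursion in~\cite{KMCP} uses the divergence of the denoiser at the current iterate.
The analyses in~\cite{BMN,Ree,LWF} use a deterministic coefficient instead.
In~\cite[Cor.~2]{BMN}, the empirical divergence is admitted if it is a consistent estimate of that coefficient, which is verified when the divergence is itself pseudo-Lipschitz.
A Lipschitz bound on the denoiser gives no such control.

This article addresses both questions.
Theorem~\ref{thm:main} bounds the deviation from SE for the recursion with empirical Wirtinger divergences, and $N$ enters the bound only through a polynomial prefactor.
Corollary~\ref{cor:convex} applies it to arbitrary convex penalties, including the sparse group LASSO (SGL).
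Proposition~\ref{prop:counter} shows that the main hypotheses are needed.
In particular, we assume that the SE covariances are nonsingular, which~\cite{KMCP} does not, and we give an example in which \cite[Thm.~11]{KMCP} fails without such a condition.

The proof draws on several known ideas.
Gaussian conditioning is due to Bolthausen~\cite{Bol} and to Bayati and Montanari~\cite{BM}, and we use it in the orthonormal form of~\cite{Lu,LW,Ree}.
Our exponential form of Stein's identity comes from the Gaussian change of variables formula~\cite{Ram,UZ}; its second-moment counterpart is studied in~\cite{BZ}.
Adding noise to remove a degeneracy is a device from~\cite{BMN}.
The new step is Lemma~\ref{lem:cancel}.
It absorbs the accumulated error into the most recent Gaussian vector by a change of measure, so that the error is never multiplied by the norm of the matrix.

\noindent\textbf{Notations:}
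The symbol $\norm{\cdot}$ is the Euclidean norm of a vector and the Frobenius norm of a matrix, and $(\cdot)^\He$ is the conjugate transpose.
The $k$th column of a matrix $M$ is $M_k$.
We write $\im=\sqrt{-1}$, $\one$ for the all-ones vector, $e_j$ for the standard basis, and $\langle v\rangle$ for the mean of the entries of $v$.
A \emph{standard} vector or matrix has i.i.d.\ $\CN(0,1)$ entries, and $Z$ denotes a standard vector.
Traces and norms of real-linear maps on $\Cb^d$ are taken over $\Rb^{2d}$.
The number $t\ge1$ of iterations is fixed, and $n,N>t$.
The letter $C$ denotes constants that depend only on $t$ and may change between occurrences.

\section{Motivation and Formulation}

Consider the observation $y=Ax_0+w$, where $A\in\Cb^{n\times N}$ has i.i.d.\ $\CN(0,1/n)$ entries.
When the residual has entries of order one, the estimation error has squared norm of order $n$, however large $N$ is.
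The input of the denoiser, in contrast, contains noise of squared norm of order $N$.
A useful SE must therefore describe a vector of length $\sqrt N$ to precision $o(\sqrt n)$.

\vspace{0.5em}\noindent\textbf{The Recursion:}
Let $\gf^k:\Cb^n\to\Cb^n$ and $\ff^k:\Cb^N\times[0,\infty)\to\Cb^N$ be deterministic Borel maps.
Start from a deterministic $f^0\in\Cb^N$, with $g^{-1}=0$ and $b^0=0$.
For $0\le k<t$, set
\begin{align}
v^k&=Af^k-b^kg^{k-1}, & g^k&=\gf^k(v^k), & c^k&=\tfrac1n\dv\gf^k(v^k),\label{eq:v}\\
u^{k+1}&=A^\He g^k-c^kf^k, & f^{k+1}&=\ff^{k+1}(u^{k+1};\hat\tau_{k+1}), & b^{k+1}&=\tfrac1n\dv\ff^{k+1}(u^{k+1};\hat\tau_{k+1}),\label{eq:u}
\end{align}
where $\hat\tau_{k+1}=\norm{g^k}/\sqrt n$.
The divergence $\dv\ff=\sum_j\partial\ff_j/\partial u_j$ is the sum of the Wirtinger derivatives, with the second argument held fixed.
If the maps $\ff^k$ ignore their second argument, this is the recursion of~\cite{KMCP}.
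The second argument accommodates the customary rule that sets thresholds in proportion to the residual, which is also the rule in the experiments of~\cite{KMCP}.

\vspace{0.5em}\noindent\textbf{Derivatives:}
A Lipschitz map is differentiable outside a null set, but the iterates can charge null sets, so a convention is needed.
At a point $u$, choose measurably a real subspace $\mathcal V$ of largest dimension such that the restriction of $\ff$ to $u+\mathcal V$ is differentiable at $u$.
Let $D\ff(u)$ be this derivative composed with the orthogonal projection onto $\mathcal V$, and put
\[
\dv\ff(u)=\tfrac12\tr D\ff(u)-\tfrac{\im}{2}\tr\big(\im D\ff(u)\big).
\]
Wherever $\ff$ is differentiable, these are the usual Jacobian and the sum above.

\begin{remark}
Three difficulties appear when $N\gg n$.
First, an error cannot be propagated through $A$ by the operator norm.
Second, $\hat\tau_k$ fluctuates by about $n^{-1/2}$, which moves $u^k$ by about $\sqrt{N/n}$.
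This exceeds the required precision once $N\ge n^2$.
Third, $b^k$ can remain random in the limit, so it cannot be compared with a deterministic coefficient.
We therefore keep the empirical covariances and the empirical Onsager terms throughout the argument.
\end{remark}

\section{State Evolution for Complex AMP}

We first rewrite \eqref{eq:v}--\eqref{eq:u} exactly in terms of independent Gaussian vectors.
We then state conditions under which the remainders are small.

\subsection{Gaussian Decomposition}

\begin{definition}[Frames and Innovations]\label{def:frames}
Apply the Gram--Schmidt procedure to $f^0,\dots,f^{t-1}$ and to $g^0,\dots,g^{t-1}$.
If a residual vanishes, continue with a unit vector orthogonal to the earlier ones, chosen measurably from them.
This gives orthonormal families $(p_j)$ and $(q_i)$, and upper triangular matrices $\hat R,\hat S$ with nonnegative diagonals, such that
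\[
f^k=\sqrt n\sum_{j\le k}\hat R_{jk}p_j,\qquad g^k=\sqrt n\sum_{i\le k}\hat S_{ik}q_i .
\]
Let $Q_k^\perp$ project orthogonally to $q_0,\dots,q_{k-1}$, and let $P_k^\perp$ project orthogonally to $p_0,\dots,p_k$.
Take i.i.d.\ $\CN(0,1)$ variables $\zeta_{ik}$ $(i<k)$ and $\zeta'_{jk}$ $(j\le k)$, independent of $A$, and let $\zeta_*$ be their largest modulus.
Define
\[
\xi_k=\sqrt n\,Q_k^\perp Ap_k+\sum_{i<k}\zeta_{ik}q_i,\qquad
\omega_k=\sqrt n\,P_k^\perp A^\He q_k+\sum_{j\le k}\zeta'_{jk}p_j,
\]
and put $\Xi=[\xi_0,\dots,\xi_{t-1}]$ and $\Omega=[\omega_0,\dots,\omega_{t-1}]$.
\end{definition}

We order these vectors as $\xi_0,\omega_0,\xi_1,\omega_1,\dots$
The \emph{past} of one of them is the $\sigma$-field generated by its predecessors.

\begin{lemma}[Properties of the Innovations]\label{lem:frames}
Each of the vectors $\xi_k,\omega_k$ is standard and independent of its past.
Moreover,
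\begin{equation}\label{eq:products}
\sqrt n\,Ap_j=Q_j^\perp\xi_j+\sum_{i<j}(\omega_i^\He p_j)q_i,\qquad
\sqrt n\,A^\He q_i=P_i^\perp\omega_i+\sum_{j\le i}(\xi_j^\He q_i)p_j .
\end{equation}
The past of $\xi_k$ determines $\hat R_k$, $q_0,\dots,q_{k-1}$, and $v^k-\hat R_{kk}Q_k^\perp\xi_k$.
The past of $\omega_k$ determines $\hat S_k$, $p_0,\dots,p_k$, and $u^{k+1}-\hat S_{kk}P_k^\perp\omega_k$.
\end{lemma}
\begin{IEEEproof}
By orthogonality, $\sqrt n\,q_i^\He Ap_j$ equals $\omega_i^\He p_j$ if $i<j$ and $q_i^\He\xi_j$ if $i\ge j$.
This gives \eqref{eq:products}, and the measurability statements follow by induction.

Suppose that, given the past of $\xi_k$, the block $Q_k^\perp AP_{k-1}^\perp$ is distributed as the same projection of a fresh copy of $A$.
This holds for $k=0$, with $P_{-1}^\perp=I$.
The vector $p_k$ is known, so $Q_k^\perp Ap_k$ and $Q_k^\perp AP_k^\perp$ are conditionally independent projections of that copy.
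The variables $\zeta_{ik}$ supply the missing coordinates of $\xi_k$.
Hence $\xi_k$ is standard and independent of its past, and $Q_k^\perp AP_k^\perp$ is again fresh.
The same argument with $q_k$ treats $\omega_k$ and completes the induction.
\end{IEEEproof}

\begin{proposition}[Dynamics in the Frames]\label{prop:dyn}
For $0\le k<t$,
\[
v^k=\Xi\hat R_k+\sum_{i<k}a_iq_i,\qquad u^{k+1}=\Omega\hat S_k+\sum_{j\le k}a_j'p_j,
\]
where, with the divergences evaluated along the orbit,
\[
|a_i|\le\frac{|\omega_i^\He f^k-\hat S_{i,k-1}\dv\ff^k|}{\sqrt n}+\zeta_*\norm{\hat R_k}_1,\qquad
|a_j'|\le\frac{|\xi_j^\He g^k-\hat R_{jk}\dv\gf^k|}{\sqrt n}+\zeta_*\norm{\hat S_k}_1 .
\]
\end{proposition}
\begin{IEEEproof}
Substituting \eqref{eq:products} into \eqref{eq:v} gives
\[
a_i=\sum_{j>i}\hat R_{jk}\big(\omega_i^\He p_j-\zeta_{ij}\big)-\sqrt n\,b^k\hat S_{i,k-1}.
\]
Now $\sum_j\hat R_{jk}\omega_i^\He p_j=\omega_i^\He f^k/\sqrt n$, and $\omega_i^\He p_j=\overline{\zeta'_{ji}}$ for $j\le i$.
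This proves the first bound.
Likewise, $a_j'=\sum_{i\ge j}\hat S_{ik}(\xi_j^\He q_i-\zeta'_{ji})-\sqrt n\,c^k\hat R_{jk}$, and $\xi_j^\He q_i=\overline{\zeta_{ij}}$ for $i<j$.
\end{IEEEproof}

Each remainder is thus the error in Stein's identity, evaluated on a single sample.

\subsection{Regularity Assumptions and State Evolution}

We define SE at finite $n$, so no limits have to be assumed.

\begin{definition}[Complex State Evolution]
The matrices $\Sigma=(\Sigma_{jk})_{0\le j,k\le t}$ and $T=(T_{jk})_{0\le j,k<t}$ are given recursively by
\[
\Sigma_{jk}=\tfrac1n\Eb\big[\ff^j(Z_\tau^j;\tau_j)^\He\ff^k(Z_\tau^k;\tau_k)\big],\qquad
T_{jk}=\tfrac1n\Eb\big[\gf^j(Z_\sigma^j)^\He\gf^k(Z_\sigma^k)\big],\qquad \tau_{k+1}^2=T_{kk}.
\]
Here $\ff^0\equiv f^0$, and $(Z_\sigma^k)$ and $(Z_\tau^k)$ are independent families of centered circular Gaussian vectors with
$\Eb Z_\sigma^k(Z_\sigma^j)^\He=\Sigma_{jk}I_n$ and $\Eb Z_\tau^{k+1}(Z_\tau^{j+1})^\He=T_{jk}I_N$.
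Let $R$ and $S$ be upper triangular Cholesky factors, so that $(\Sigma_{jk})_{j,k<t}=R^\He R$ and $T=S^\He S$.
We realize the two families as $Z_\sigma^k=\Xi R_k$ and $Z_\tau^{k+1}=\Omega S_k$.
\end{definition}

\begin{assumption}[Regularity Conditions]\label{ass}
The following hold for a number $L\ge2$, which may depend on $n$.
\begin{itemize}
\item[(A1)] The entries of $A$ are i.i.d.\ $\CN(0,1/n)$.
\item[(A2)] The maps $\gf^k$ and $\ff^k(\cdot\,;\tau)$ are $L$-Lipschitz, and the diagonal entries of $\Sigma$ and $T$ are at most $L^2$.
\item[(A3)] $R_{kk}\ge1/L$ and $S_{kk}\ge1/L$ for $0\le k<t$.
\item[(A4)] For $1\le k\le t$, there is an $L$-Lipschitz $\nu^k:\Cb^N\to[0,\infty)$ with $\Eb\,\nu^k(Z)^2\le L^2n$ such that
\[
\norm{\ff^k(\tau z;\tau)-\ff^k(\tau'z;\tau')}\le|\tau-\tau'|\,\nu^k(z)\qquad\text{for all }z\in\Cb^N,\ \tau,\tau'\in[\tau_k/2,2\tau_k].
\]
\end{itemize}
\end{assumption}

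Condition (A4) limits the response to a change in the noise level when the denoiser is told about the change.
If $N=O(n)$ and $\ff^k$ ignores $\tau$, it follows from (A2), with $\nu^k(z)=L\norm z$ and a larger $L$.
For proximal denoisers with proportional thresholds it holds in every dimension (Section~\ref{sec:sgl}).

Put $F=[f^0,\dots,f^t]$, $V=[v^0,\dots,v^{t-1}]$, and $U=[u^1,\dots,u^t]$.
The deviation from SE and the size of the Jacobians are measured by
\[
\mathcal E=\Big\lVert\frac{F^\He F}{n}-\Sigma\Big\rVert+\norm{\hat S-S}+\frac{\norm{V-\Xi R}}{\sqrt n}+\frac{\norm{U-\Omega\hat S}}{\sqrt n},\qquad
\hat H=\max_{1\le k<t}\norm{D\ff^k(u^k;\hat\tau_k)},
\]
with $\hat H=0$ if $t=1$.
Note that the error in $U$ is divided by $\sqrt n$, although $U$ has $N$ rows.

\begin{theorem}[State Evolution Beyond the Proportional Regime]\label{thm:main}
There is a constant $C$, depending only on $t$, with the following property.
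Under Assumption~\ref{ass}, for all $H\ge\sqrt n$ and $0<\eps\le L^{-C}$,
\begin{equation}\label{eq:main}
\Pb\big(\mathcal E>L^C\eps,\ \hat H\le H\big)\le(nN)^Ce^{-n\eps^2}+Ce^{-n^2\eps^2/H^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is an induction over the denoising steps and is given in Appendix~\ref{app:proofs}.
At each step, Lemma~\ref{lem:gram} shows that the Gram matrix of the outputs is close to its SE value.
Lemma~\ref{lem:cancel} then bounds the remainders in Proposition~\ref{prop:dyn}, which controls the input of the next step.
\end{IEEEproof}

To compare with~\cite{KMCP}, set $\norm{(U,V)}_*=\norm U/\sqrt{n+N}+\norm V/\sqrt n$.
Call a sequence $\Phi_n$ \emph{uniformly pseudo-Lipschitz} if $|\Phi_n(X)-\Phi_n(X')|\le M(1+\norm X_*+\norm{X'}_*)^M\norm{X-X'}_*$ for some fixed $M$.

\begin{corollary}[Asymptotic Form]\label{cor:asymp}
Let $n\to\infty$ with $L$ bounded and $\log N=o(n)$.
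Suppose that $\hat H/n\to0$ in probability, which always holds when $N=o(n^2)$.
Then $\mathcal E\to0$ in probability and, for every uniformly pseudo-Lipschitz sequence $\Phi_n$,
\[
\Phi_n(U,V)-\Eb\,\Phi_n\big([Z_\tau^1,\dots,Z_\tau^t],[Z_\sigma^0,\dots,Z_\sigma^{t-1}]\big)\stackrel{\mathrm P}{\longrightarrow}0 .
\]
\end{corollary}
\begin{IEEEproof}
The claim about $N=o(n^2)$ follows from $\hat H\le L\sqrt{2N}$.
Choose $\sqrt n\le H=o(n)$ with $\Pb(\hat H>H)\to0$, and let $\eps\to0$ more slowly than $H/n$ and $\sqrt{\log(nN)/n}$.
Then \eqref{eq:main} gives $\mathcal E\to0$.
Since $\norm\Omega=O_{\mathrm P}(\sqrt N)$, it follows that $\norm{(U,V)-(\Omega S,\Xi R)}_*\to0$ in probability.
Finally, $\Phi_n(\Omega S,\Xi R)$ has variance $O(1/n)$ by the Gaussian Poincar\'e inequality~\cite{BLM}.
\end{IEEEproof}

\begin{remark}[The Proportional Case]
In the setting of~\cite{KMCP}, the Gaussian expectations defining SE are equicontinuous in the covariances.
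By induction, $\Sigma$ and $T$ converge to the arrays defined there, up to transposition.
If those arrays are positive definite, then Assumption~\ref{ass} holds with bounded $L$, and $\hat H=O(\sqrt n)$.
Corollary~\ref{cor:asymp} then gives the conclusion of \cite[Thm.~11]{KMCP}.
Theorem~\ref{thm:main} adds the rate $\mathcal E=O_{\mathrm P}(\sqrt{\log n/n})$ and exponential tails.
\end{remark}

\section{Convex Penalties and the Complex Sparse Group LASSO}\label{sec:sgl}

We return to $y=Ax_0+w$, with $x_0$ and $w$ deterministic and $\sigma_w^2=\norm w^2/n$.
Let $h:\Cb^N\to(-\infty,\infty]$ be closed, proper, and convex, and let
\[
\eta(r;\tau)=\operatorname*{arg\,min}_x\big\{\tfrac12\norm{x-r}^2+\tau h(x)\big\},\qquad \eta(r;0)=r.
\]
Starting from $x^0=0$ and $z^{-1}=0$, the algorithm computes
\begin{equation}\label{eq:alg}
z^k=y+\vartheta\chi^k-Ax^k+\bar b^kz^{k-1},\qquad r^k=x^k+A^\He z^k,\qquad x^{k+1}=\eta(r^k;\hat\tau_{k+1}),
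\end{equation}
where $\hat\tau_{k+1}=\norm{z^k}/\sqrt n$ and $\bar b^{k+1}=\frac1n\dv\eta(r^k;\hat\tau_{k+1})$.
The $\chi^k$ are fresh standard vectors, and $\vartheta\ge0$ is an optional dither level.
The usual algorithm has $\vartheta=0$.
The SE recursion is
\begin{equation}\label{eq:se}
\tau_1^2=\sigma_w^2+\vartheta^2+\tfrac1n\norm{x_0}^2,\qquad
\tau_{k+1}^2=\sigma_w^2+\vartheta^2+\tfrac1n\Eb\norm{\eta(x_0+\tau_kZ;\tau_k)-x_0}^2 .
\end{equation}
Condition (A3) is ensured either by the dither or by the response of the denoiser to its input.
The latter is measured by
\[
\beta_k=\frac1n\sum_{j=1}^N\Big|\Eb\,\frac{\partial\eta_j}{\partial r_j}(x_0+\tau_kZ;\tau_k)\Big|^2,\qquad
\beta=\min\Big\{1,\frac{\norm{x_0}^2}{n},\beta_1,\dots,\beta_{t-1}\Big\}.
\]

\begin{corollary}[Complex AMP for Vector Estimation]\label{cor:convex}
There is $c>0$, depending only on $t$, for which the following holds.
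Let $n\to\infty$, where $N,h,x_0,w,\vartheta$ may depend on $n$ and $\tau_1,\dots,\tau_{t+1}$ stay bounded.
Let $\kappa=\kappa_n\to0$ satisfy $\log(nN)\le\kappa n$ and $\max\{\beta,\vartheta\}\ge\kappa^c$.
Assume one of the following.
\begin{itemize}
\item[(a)] $N\le\kappa^2n^3$.
\item[(b)] $h(x)=\sum_gh_g(x_g)$, where the $h_g$ are norms and the groups partition the coordinates into sets of size at most $\kappa n$.
\item[(c)] The computed coefficients satisfy $\Re\,\bar b^k\le\kappa n$ for $1\le k<t$, with probability tending to one.
\end{itemize}
Then \eqref{eq:alg} is an instance of \eqref{eq:v}--\eqref{eq:u} for which $\mathcal E\to0$ in probability.
In particular, for $1\le k\le t$,
\[
\hat\tau_k-\tau_k\stackrel{\mathrm P}{\longrightarrow}0,\qquad
\tfrac1n\norm{x^k-x_0}^2-\big(\tau_{k+1}^2-\sigma_w^2-\vartheta^2\big)\stackrel{\mathrm P}{\longrightarrow}0 .
\]
\end{corollary}
\begin{IEEEproof}
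See Appendix~\ref{app:convex}.
\end{IEEEproof}

The vanishing dither $\vartheta=\kappa^c$ removes every condition on $\beta$.
Boundedness of the $\tau_k$ is also easy to check.
Let $\mathcal D=\Eb\operatorname{dist}^2(Z,\partial h(x_0))$.
Since $\eta$ is nonexpansive and $\eta(x_0+\tau s;\tau)=x_0$ for $s\in\partial h(x_0)$, the denoising risk is at most $\tau^2\mathcal D$, as in~\cite{OH}.
Hence
\begin{equation}\label{eq:contract}
\tau_{k+1}^2\le\sigma_w^2+\vartheta^2+(\mathcal D/n)\,\tau_k^2 .
\end{equation}
In the setting of the corollary, the error of AMP therefore decays geometrically to the noise floor as soon as $\mathcal D/n$ is bounded away from one from below.
Case (a) includes the nuclear norm on $d\times d$ matrices with $n$ of order $d$.

The SGL penalty is $h(x)=\alpha_{\rm g}\sum_g\norm{x_g}+\alpha_{\rm e}\norm x_1$.
Its proximal map is the denoiser of~\cite{KMCP} with thresholds $\alpha_{\rm g}\hat\tau$ and $\alpha_{\rm e}\hat\tau$.
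Case (b) applies for all weights, all $N=e^{o(n)}$, and all group sizes $B=o(n)$.
Each group with nonzero output contributes at least $1/2$ to the divergence (Appendix~\ref{app:convex}), so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:beta}
\beta_k\ge\frac1{4nB}\sum_g\Pb\big(\eta_g(x_0+\tau_kZ;\tau_k)\ne0\big)^2 .
\end{equation}

\begin{remark}[Random Access Without Dither]
Let $\vartheta=0$ and $\sigma_w\le1$, and let $K_{\rm a}$ active groups share the energy $\norm{x_0}^2=n$ equally.
Take $\alpha_{\rm g}=\sqrt B+\sqrt{\log N}$ and $\alpha_{\rm e}\le\alpha_{\rm g}/\sqrt B$.
Suppose that $n=MK_{\rm a}\alpha_{\rm g}^2$ with $12\le M=O(1)$.
An active group contributes at most $B+(2\alpha_{\rm g})^2\le5\alpha_{\rm g}^2$ to $\mathcal D$.
An inactive group contributes at most $\Eb(\norm{Z_g}-\alpha_{\rm g})_+^2\le1/N$, by Gaussian concentration.
Thus $\mathcal D\le n/2$, and \eqref{eq:contract} gives $\tau_k^2\le2$.

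With probability at least $1/2$, the SE input of an active group has norm at least $\sqrt M\alpha_{\rm g}>2\tau_k\alpha_{\rm g}$, and its output is then nonzero.
By \eqref{eq:beta}, $\beta\ge1/(16MB\alpha_{\rm g}^2)$.
The corollary applies with $\kappa=n^{-1/2}$ whenever $B+\log N=n^{o(1)}$.
This allows $N$ to grow faster than every power of $n$.
\end{remark}

\section{Counterexamples}

The next result examines the hypotheses one at a time.

\begin{proposition}[Limits of State Evolution]\label{prop:counter}
\leavevmode
\begin{itemize}
\item[(i)] \emph{Condition (A3) cannot be omitted.}
For $N=n$, there are smooth, uniformly Lipschitz denoisers that ignore $\tau$ and satisfy \cite[Assumption~8]{KMCP}, with all limiting SE covariances equal to one, such that $\Pb(\Re\langle v^2\rangle\le-1/5)\to1$.
SE predicts $\langle v^2\rangle\to0$.
\item[(ii)] \emph{The thresholds $\hat H=o(n)$ and $N=o(n^3)$ are sharp.}
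For $N=n^3+1$ and $t=2$, there is an instance of \eqref{eq:alg} with $\vartheta=0$, bounded $L$, $\beta$ bounded below, and $\hat H=O_{\mathrm P}(n)$, for which $\mathcal E\not\to0$.
\item[(iii)] \emph{Condition (A4) cannot be omitted.}
For $N=n^2+1$ and $t=1$, conditions (A1)--(A3) can hold with bounded $L$ while $\mathcal E\not\to0$.
\item[(iv)] \emph{The empirical Onsager term is needed.}
For $N=n^2$ and $t=2$, there is a recursion covered by Corollary~\ref{cor:asymp} whose conclusion fails if $b^1$ is replaced by any deterministic sequence.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:counter}.
\end{IEEEproof}

In (i), an iterate receives no fresh noise, and a tiny Onsager term steers it to a point where the next divergence is atypical.
The denoisers are artificial.
The example does not affect the versions of SE in~\cite{BMN}, which use deterministic or consistent coefficients.

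\section{Conclusion}

This article extended state evolution for complex non-separable AMP from $N$ proportional to $n$ to $N=e^{o(n)}$.
Two features of the practical algorithm make this possible.
Thresholds proportional to the residual neutralize the fluctuations of the noise level, and the empirical Wirtinger divergence cancels the memory term even when neither of them concentrates.

Several questions remain.
The condition $\log N=o(n)$ enters only through union bounds, and we do not know whether it is necessary.
We also do not know whether (A3) can be dropped for proximal denoisers without dither.
Growing numbers of iterations, matrix-valued iterates, and non-Gaussian sensing matrices were not treated.

\appendices

\section{Detailed Proofs}\label{app:proofs}

We first prove two Gaussian lemmas and introduce a notation that covers both halves of the recursion.
We then estimate the Gram matrices and the Onsager remainders, and deduce Theorem~\ref{thm:main} and Corollary~\ref{cor:convex}.

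\subsection{Gaussian Preliminaries}

Let $\gamma\in\Cb^d$ be standard.
If $X$ is a real $M$-Lipschitz function of $\gamma$, then $\Pb(|X-\Eb X|>Mx)\le2e^{-x^2}$ and $\operatorname{Var}X\le M^2$~\cite{BLM}.
Since $\Eb e^{\norm\gamma^2/2}=2^d$, we also have
\begin{equation}\label{eq:chi}
\Pb\big(\norm\gamma^2>2d+2x\big)\le e^{-x}.
\end{equation}

\begin{lemma}[Exponential Stein Inequality]\label{lem:stein}
Let $\psi:\Cb^d\to\Cb^d$ be $M$-Lipschitz, and let $\lambda\in\Cb$ satisfy $|\lambda|\le1/(2M)$.
Then, with all functions evaluated at $\gamma$,
\[
\Eb\exp\Big(2\Re\big[\lambda(\dv\psi-\gamma^\He\psi)\big]-|\lambda|^2\big(\norm\psi^2+\norm{D\psi}^2\big)\Big)\le1 .
\]
\end{lemma}
\begin{IEEEproof}
The map $z\mapsto z+\lambda\psi(z)$ is a bi-Lipschitz bijection.
Changing variables in the integral of $\pi^{-d}e^{-\norm z^2}$ gives
\[
\Eb\Big[\det(I+\lambda D\psi)\exp\big(-2\Re[\lambda\gamma^\He\psi]-|\lambda|^2\norm\psi^2\big)\Big]=1 .
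\]
If a real matrix $X$ has operator norm at most $1/2$, then $|\tr X^m|\le2^{2-m}\norm X^2$ for $m\ge2$.
The logarithmic series gives $\log\det(I+X)\ge\tr X-\norm X^2$.
Apply this to $X=\lambda D\psi$, whose trace is $2\Re[\lambda\dv\psi]$.
\end{IEEEproof}

\begin{lemma}[Dependence on the Correlation]\label{lem:corr}
Let $\psi_1,\psi_2:\Cb^d\to\Cb^d$ be square integrable for the standard Gaussian law.
Put $m(\rho)=\Eb[\psi_1(Z)^\He\psi_2(\rho Z+\sqrt{1-|\rho|^2}\,Z')]$, where $Z,Z'$ are independent and standard.
If $|\rho|,|\rho'|\le r<1$, then
\[
|m(\rho)-m(\rho')|\le\frac{|\rho-\rho'|}{1-r}\big(\Eb\norm{\psi_1(Z)}^2\,\Eb\norm{\psi_2(Z)}^2\big)^{1/2}.
\]
\end{lemma}
\begin{IEEEproof}
Expand both functions in complex Hermite polynomials~\cite{Ito}.
Components of different bidegrees $(p,q)$ are orthogonal, and averaging over $Z'$ multiplies the $(p,q)$ component of $\psi_2$ by $\rho^p\bar\rho^{\,q}$.
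On the disc of radius $r$, this multiplier has Lipschitz constant at most $(p+q)r^{p+q-1}\le1/(1-r)$.
The Cauchy--Schwarz inequality finishes the proof.
\end{IEEEproof}

\subsection{A Single Denoising Step}

Call an event \emph{negligible} if its probability obeys a bound of the form on the right of \eqref{eq:main}.
We may assume $n\eps^2\ge1$, since the theorem is otherwise trivial.
Then $L\le1/\eps\le\sqrt n$.
Since $L\ge2$, constants can be absorbed into powers $L^C$.
By \eqref{eq:chi}, outside a negligible event,
\begin{equation}\label{eq:crude}
\zeta_*\le\eps\sqrt n,\qquad\norm\Xi^2\le2tn+2n,\qquad\norm\Omega^2\le2tN+2n .
\end{equation}

The $2t$ denoising steps occur in the order $\gf^0,\ff^1,\gf^1,\dots,\ff^t$.
We describe each one by the following data, where columns of triangular matrices are truncated to their entries $0,\dots,k$.
\[
\begin{array}{c|c|c|c|c|c|c}
\phi&d&\text{input }\mathsf y&\Gamma=[\gamma_0,\dots,\gamma_k]&\hat s&s^\circ&E\\\hline
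\gf^k&n&v^k&[\xi_0,\dots,\xi_k]&\hat R_k&R_k&[q_0,\dots,q_{k-1}]\\
\ff^{k+1}&N&u^{k+1}&[\omega_0,\dots,\omega_k]&\hat S_k&S_k&[p_0,\dots,p_k]
\end{array}
\]
Regard $\gf^k$ as having a second argument that it ignores.
It then satisfies the analogue of (A4) with $\nu(z)=L\norm z$.
In both rows, the output is $\phi(\mathsf y;\norm{\hat s})$.
By Lemma~\ref{lem:frames} and Proposition~\ref{prop:dyn}, the input has two representations,
\begin{equation}\label{eq:two}
\mathsf y=\Gamma\hat s+E\hat a=\mathsf y_0+\hat s_k\Pi\gamma_k,\qquad\Pi=I-EE^\He,
\end{equation}
where $\hat s$, $E$, and $\mathsf y_0$ are determined by the past of $\gamma_k$.
The vector $\hat a$ need not be.
For a deterministic $K\in[1,1/(2L\eps)]$, call the step \emph{$K$-accurate} if
\[
\norm{\hat s-s^\circ}\le K\eps\qquad\text{and}\qquad\norm{\hat a}\le K\eps\sqrt n .
\]

Let $\mathcal S=\{s\in\Cb^{k+1}:s_k\in\Rb,\ \norm{s-s^\circ}\le1/(2L)\}$.
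For $s\in\mathcal S$, conditions (A2) and (A3) give $s_k\ge1/(2L)$, $\norm s\le2L$, and $\norm s/\norm{s^\circ}\in[1/2,2]$.
Write
\[
\phi_{s,a}=\phi(\Gamma s+Ea;\norm s).
\]

We use the following \emph{net argument} twice.
Conditions (A2) and (A4) give, with $z=\mathsf y/\tau$,
\[
\norm{\phi(\mathsf y;\tau)-\phi(\mathsf y;\tau')}\le|\tau-\tau'|\big(\nu(z)+L\norm z\big).
\]
An $M$-Lipschitz function of $z$ exceeds its Gaussian mean by at most $M(\norm z+\sqrt d)$.
We apply this to $\nu$ and to the norm of the output.
On the event \eqref{eq:crude}, it follows that $(s,a)\mapsto\phi_{s,a}$ is bounded and Lipschitz on $\mathcal S\times\{\norm a\le\sqrt n\}$, with both constants at most $(nN)^C$.
The same holds for its inner products with the $\gamma_i$ and with other such outputs.
The parameters have bounded dimension, so a net of polynomially small mesh has $(nN)^C$ points.
Consequently, suppose that an inequality between such quantities fails with probability at most $Ce^{-n\eps^2}$ for each deterministic parameter.
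Then, outside a negligible event, it holds for all parameters at once, up to an additive error of one.

\subsection{Gram Matrices}

\begin{lemma}[Inner Products of Outputs]\label{lem:gram}
Outside a negligible event, the following holds.
If two steps from the same row of the table, possibly identical, are $K$-accurate, then the inner product of their outputs, divided by $n$, is within $L^CK\eps$ of the corresponding entry of $T$ or $\Sigma$.
In the second row, either output may be replaced by $f^0$.
\end{lemma}
\begin{IEEEproof}
Let the two steps be $\phi$ and $\phi'$, and fix deterministic $s\in\mathcal S$ and $s'\in\mathcal S'$.
By (A2) and (A4), $\Eb\norm{\phi_{s,0}}^2\le4L^2n$, and likewise for $\phi'$.
For $\theta\in\{\pm1,\pm\im\}$, the variable $X=\norm{\phi_{s,0}+\theta\phi'_{s',0}}$ is a $4L^2$-Lipschitz function of $\Xi$ or of $\Omega$.
Gaussian concentration gives $|X^2-\Eb X^2|\le L^Cn\eps$, except with probability $2e^{-n\eps^2}$.
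By polarization,
\begin{equation}\label{eq:gram}
\big|\tfrac1n\phi_{s,0}^\He\phi'_{s',0}-m(s,s')\big|\le L^C\eps,\qquad m(s,s')=\tfrac1n\Eb\big[\phi_{s,0}^\He\phi'_{s',0}\big].
\end{equation}

The function $m$ depends only on $\norm s$, $\norm{s'}$, and $\rho=s^\He s'/(\norm s\norm{s'})$, where the shorter vector is padded with zeros.
By (A4) and the Cauchy--Schwarz inequality, it is $L^C$-Lipschitz in the two norms.
If the steps coincide, we only need $s=s'$, so that $\rho=1$.
If one output is $f^0$, there is no dependence on $\rho$.
Otherwise, the last coordinate of the longer vector is at least $1/(2L)$, so $|\rho|^2\le1-1/(16L^4)$ and Lemma~\ref{lem:corr} applies.
In all cases, $m$ is $L^C$-Lipschitz in the parameters.

By the net argument, \eqref{eq:gram} holds at the random point $(\hat s,\hat s')$.
There, $m$ is within $L^CK\eps$ of $m(s^\circ,s'^\circ)$, which is the SE entry.
Finally, the actual outputs differ from $\phi_{\hat s,0}$ and $\phi'_{\hat s',0}$ by at most $LK\eps\sqrt n$.
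The latter two vectors have norms at most $L^C\sqrt n$, by the diagonal case of \eqref{eq:gram}.
\end{IEEEproof}

\subsection{Onsager Cancellation}

\begin{lemma}[Stein's Identity Along the Orbit]\label{lem:cancel}
Outside a negligible event, the following holds.
Suppose that a step is $K$-accurate and that, at its actual input, $\norm\phi\le2L\sqrt n$ and $\norm{D\phi}\le2LH$.
Then
\[
\big|\gamma_i^\He\phi-\hat s_i\dv\phi\big|\le L^CKn\eps\qquad\text{for }0\le i\le k .
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: The newest vector.}
Condition on the past of $\gamma_k$, and suppose that $\hat s\in\mathcal S$.
By \eqref{eq:two}, the output is $\psi(\gamma_k)$, where $\psi(z)=\phi(\mathsf y_0+\hat s_k\Pi z;\norm{\hat s})$ is $2L^2$-Lipschitz.
By Rademacher's theorem, $\phi$ is almost surely differentiable at $\mathsf y$ along the range of $\Pi$, which has real codimension at most $2t$.
The subspace $\mathcal V$ that defines $D\phi$ therefore also has codimension at most $2t$.
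The maps $D\psi$ and $\hat s_kD\phi$ agree on the intersection of the two subspaces.
Their difference thus has rank at most $4t$ and operator norm at most $2L\hat s_k$, so
\begin{equation}\label{eq:rank}
|\dv\psi-\hat s_k\dv\phi|\le8tL\hat s_k,\qquad\norm{D\psi}\le\hat s_k\big(\norm{D\phi}+4L\sqrt t\big).
\end{equation}

Let $\lambda_0=n\eps/(4L^2H^2)\le1/(4L^2)$.
Apply Lemma~\ref{lem:stein} and Markov's inequality with $\lambda\in\{\pm\lambda_0,\pm\im\lambda_0\}$.
Except with probability $4e^{-n^2\eps^2/H^2}$,
\[
|\dv\psi-\gamma_k^\He\psi|\le\lambda_0\big(\norm\psi^2+\norm{D\psi}^2\big)+\frac{n^2\eps^2}{\lambda_0H^2}.
\]
Under the hypotheses of the lemma, $\norm\psi^2+\norm{D\psi}^2\le L^CH^2$.
Together with \eqref{eq:rank} and $n\eps\ge1$, this yields
\begin{equation}\label{eq:newest}
|\gamma_k^\He\phi-\hat s_k\dv\phi|\le L^Cn\eps .
\end{equation}

\emph{Step 2: Directions orthogonal to the input.}
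Fix $i<k$, a deterministic $s\in\mathcal S$, and a deterministic $a$ with $\norm a\le K\eps\sqrt n$.
The vector $s^\perp=s_ke_i-\bar s_ie_k$ is orthogonal to $s$, so $\Gamma s^\perp$ and $\Gamma s$ are independent.
Consider the deterministic set of matrices
\[
\mathcal B=\Big\{X:\big|(Xs^\perp)^\He\phi(Xs;\norm s)\big|>x\,\norm{s^\perp}\,\norm{\phi(Xs;\norm s)}\Big\}.
\]
Conditioning on $\Gamma s$ shows that $\Pb(\Gamma\in\mathcal B)\le e^{-x^2}$.

Put $\mu=Ea/s_k$ and $\tilde\Gamma=[\gamma_0,\dots,\gamma_{k-1},\gamma_k+\mu]$, so that $\tilde\Gamma s=\Gamma s+Ea$.
The shift $\mu$ is determined by the past of $\gamma_k$, and $\norm\mu\le\ell:=2LK\eps\sqrt n$.
The Gaussian shift formula and the Cauchy--Schwarz inequality give
\[
\Pb(\tilde\Gamma\in\mathcal B)=\Eb\Big[1_{\mathcal B}(\Gamma)\,e^{2\Re\mu^\He\gamma_k-\norm\mu^2}\Big]\le e^{\ell^2}\,\Pb(\Gamma\in\mathcal B)^{1/2}.
\]
Choose $x^2=2\ell^2+2n\eps^2$, and note that $\norm{(\tilde\Gamma-\Gamma)s^\perp}\le\ell\norm{s^\perp}$ and $\norm{s^\perp}\le2L$.
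Except with probability $e^{-n\eps^2}$, we obtain
\[
\big|s_k\gamma_i^\He\phi_{s,a}-s_i\gamma_k^\He\phi_{s,a}\big|=\big|(\Gamma s^\perp)^\He\phi_{s,a}\big|\le2L(x+\ell)\norm{\phi_{s,a}}.
\]
This inequality involves no derivative of $\phi$, so the net argument applies.
Evaluating it at $(\hat s,\hat a)$ gives
\begin{equation}\label{eq:cross}
|\hat s_k\gamma_i^\He\phi-\hat s_i\gamma_k^\He\phi|\le L^CKn\eps .
\end{equation}

\emph{Step 3: Combination.}
We have the identity
\[
\hat s_k\big(\gamma_i^\He\phi-\hat s_i\dv\phi\big)=\big(\hat s_k\gamma_i^\He\phi-\hat s_i\gamma_k^\He\phi\big)+\hat s_i\big(\gamma_k^\He\phi-\hat s_k\dv\phi\big).
\]
The lemma follows from \eqref{eq:newest}, \eqref{eq:cross}, $\hat s_k\ge1/(2L)$, and $|\hat s_i|\le2L$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
We work on $\{\hat H\le H\}$ and discard a bounded number of negligible events.
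We show by induction that every step is $K$-accurate for some $K=L^C$.
The exponent increases at most $2t$ times.
Taking the constant in $\eps\le L^{-C}$ large enough therefore keeps all the errors below as small as required.

The step $\gf^0$ is $1$-accurate, because $\hat R_{00}=R_{00}$ and $v^0=R_{00}\xi_0$.
Suppose that all steps up to a given one are $K$-accurate, and that it is not the last.
By Lemma~\ref{lem:gram}, the normalized Gram matrix of the outputs so far in its row, including $f^0$ in the second row, is within $L^CK\eps$ of the matching block of $T$ or $\Sigma$.
In particular, the current output has norm at most $2L\sqrt n$.

The vector $\hat s$ of the next step is the last column of the Cholesky factor of this Gram matrix.
The Cholesky formulas use a bounded number of sums, products, divisions by pivots, and square roots of squared pivots.
At the SE values, the entries of the factor are at most $L$ and the pivots are at least $1/L$.
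Hence $\norm{\hat s-s^\circ}\le L^CK\eps$ for the next step.

The Jacobian hypothesis of Lemma~\ref{lem:cancel} holds for the current step.
For $\ff^k$ this follows from $\hat H\le H$, and for $\gf^k$ from $\norm{D\gf^k}\le L\sqrt{2n}$.
That lemma, Proposition~\ref{prop:dyn}, and \eqref{eq:crude} give $\norm{\hat a}\le L^CK\eps\sqrt n$ for the next step.
This completes the induction.

Accuracy of all steps bounds $\norm{\hat R-R}$, $\norm{\hat S-S}$, $\norm{V-\Xi\hat R}/\sqrt n$, and $\norm{U-\Omega\hat S}/\sqrt n$ by $L^C\eps$.
By \eqref{eq:crude}, $\Xi\hat R$ may be replaced by $\Xi R$.
A final application of Lemma~\ref{lem:gram} bounds $\norm{F^\He F/n-\Sigma}$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:convex}}\label{app:convex}
\begin{IEEEproof}
\emph{Step 1: Change of variables.}
Append the columns $\chi^0/\sqrt n,\dots,\chi^t/\sqrt n$ to $A$.
The enlarged matrix satisfies (A1).
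Let $u'$ denote the first $N$ coordinates of $u$, and put
\[
f^0=(-x_0,\,-\vartheta\sqrt n\,e_0),\qquad\ff^k(u;\tau)=\big(\eta(x_0-u';\tau)-x_0,\,-\vartheta\sqrt n\,e_k\big),\qquad\gf^k(v)=v-w .
\]
Then $c^k=1$ and $b^k=-\bar b^k$.
Substitution shows that \eqref{eq:v}--\eqref{eq:u} is \eqref{eq:alg}, with $g^k=-z^k$ and $(u^{k+1})'=x_0-r^k$.
Since $T_{kk}=\Sigma_{kk}+\sigma_w^2$, the SE recursion is \eqref{eq:se}.

\emph{Step 2: Assumption~\ref{ass}.}
All denoisers are $1$-Lipschitz, and the SE variances are bounded.
The pivot $\sqrt nR_{kk}$ is the $L^2$ distance from $\ff^k(\Omega S_{k-1};\tau_k)$ to the span of the earlier SE outputs.
The $k$th appended basis vector and the random vectors $(\omega_{k-1})_je_j$, $1\le j\le N$, form an orthonormal system orthogonal to that span.
Bessel's inequality and Gaussian integration by parts give
\[
R_{kk}^2\ge\vartheta^2+\beta_kS_{k-1,k-1}^2\quad(k\ge1),\qquad R_{00}^2=\vartheta^2+\norm{x_0}^2/n .
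\]
Projecting $\Xi R_k-w$ onto $\xi_k$ in $L^2$ gives $S_{kk}\ge R_{kk}$.
Hence all squared pivots are at least $\max\{\vartheta^2,\beta^t\}$.

For (A4), fix $z$ and let $\Delta_\tau=\eta(x_0-\tau z;\tau)-x_0$.
The optimality condition is $-z-\Delta_\tau/\tau\in\partial h(x_0+\Delta_\tau)$.
It implies the resolvent identity $x_0+\Delta_\tau=\eta(x_0-\tau'z+(1-\tau'/\tau)\Delta_\tau;\tau')$.
Nonexpansiveness then gives
\[
\norm{\Delta_\tau-\Delta_{\tau'}}\le|1-\tau'/\tau|\,\norm{\Delta_\tau}.
\]
In particular, $\norm{\Delta_\tau}\le2\norm{\Delta_{\tau_k}}$ for $\tau\in[\tau_k/2,2\tau_k]$.
So we may take $\nu^k(z)=4\norm{\Delta_{\tau_k}}/\tau_k$, which is $4$-Lipschitz and has second moment at most $16n\Sigma_{kk}/\tau_k^2$.
Since $\tau_k\ge S_{k-1,k-1}$, Assumption~\ref{ass} holds with $L=O(\kappa^{-ct})$.

\emph{Step 3: The Jacobian and its trace.}
Let $J_k=\Re\dv\eta(r^{k-1};\hat\tau_k)=\frac12\tr D\eta$.
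Proximal maps are firmly nonexpansive~\cite{BC}, so $\norm{D\eta\,e}^2\le\Re(e^\He D\eta\,e)$ for every $e$ in the subspace $\mathcal V$ that defines $D\eta$.
Summing over a real orthonormal basis of $\mathcal V$ gives
\begin{equation}\label{eq:firm}
\norm{D\eta}^2\le2J_k .
\end{equation}
In case (b), suppose that $m$ groups have nonzero output.
The subdifferential of a norm is constant on open rays.
Thus $\eta(r+e)=\eta(r)+e$ for all small $e$ in the real span of the $m$ nonzero blocks of $\eta(r)$.
So $D\eta$ is the identity on the intersection of this span with $\mathcal V$, and $m\le2J_k+\operatorname{codim}\mathcal V$.
Applied to one group at a point of differentiability, this justifies \eqref{eq:beta}.

\emph{Step 4: A bound on the trace.}
We claim that $J_k\le L^C\kappa n^2$ for $1\le k<t$, with probability tending to one.
In case (c) this is assumed.
Otherwise, suppose that it holds for all indices below $k$.
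By \eqref{eq:firm}, we can apply Theorem~\ref{thm:main} to the first $k$ iterations with $H=L^C\sqrt\kappa\,n$ and $\eps=\kappa^{1/4}$.
If $c$ is small enough, then $L^{C+1}\eps\to0$ and the right side of \eqref{eq:main} tends to zero.
With probability tending to one, we thus have $s:=\hat S_{k-1,k-1}\ge1/(2L)$ and $\norm{f^k}\le2L\sqrt n$.

Let $\psi$ be the map from Step~1 of the proof of Lemma~\ref{lem:cancel}, for the step $\ff^k$.
It is now $s$-Lipschitz.
Using \eqref{eq:rank} with Lipschitz constant one, and \eqref{eq:firm}, we get
\[
-\Re\dv\psi\ge s(J_k-8t),\qquad\norm{D\psi}^2\le s^2(4J_k+32t).
\]
Apply Lemma~\ref{lem:stein} conditionally, with $\lambda=-1/(4s)$.
Except with probability $e^{-n}$, the exponent there is at most $n$, and so
\[
\frac{J_k}4-6t-\frac{|\omega_{k-1}^\He f^k|}{2s}-\frac{\norm{f^k}^2}{16s^2}\le n .
\]
It follows that
\begin{equation}\label{eq:J}
J_k\le L^C\big(n+|\omega_{k-1}^\He f^k|\big).
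\end{equation}
In case (a), the Cauchy--Schwarz inequality and \eqref{eq:crude} give $J_k\le L^C(n+\sqrt{nN})\le L^C\kappa n^2$.

In case (b), $f^k$ lies in the span of $x_0$, the appended coordinates, and the coordinates of its $m$ active groups.
For each $m$, there are at most $N^m$ such subspaces, each of dimension at most $m\kappa n+t+2$.
Apply \eqref{eq:chi} with $x=2(m+1)\log(nN)$ and take a union bound.
With probability tending to one, for all $m$, the projection of $\omega_{k-1}$ on each of these subspaces has squared norm at most $C(m+1)\kappa n$.
Also $m\le2J_k+2t$ almost surely, by Step~3 and the codimension bound preceding \eqref{eq:rank}.
Then \eqref{eq:J} gives $J_k\le L^C\big(n+n\sqrt{\kappa(J_k+1)}\big)$, and hence $J_k\le L^C\kappa n^2$.
This proves the claim.

Applying Theorem~\ref{thm:main} to all $t$ iterations, with the same $H$ and $\eps$, gives $\mathcal E\to0$ in probability.
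The two stated limits follow from $\hat\tau_k=\norm{\hat S_{k-1}}$ and $\norm{f^k}^2=\norm{x^k-x_0}^2+n\vartheta^2$.
\end{IEEEproof}

\section{Counterexamples: Derivations}\label{app:counter}

\subsection{Proof of Proposition~\ref{prop:counter}(i)}

Let $N=n$, and take
\[
f^0=\one,\quad\gf^0\equiv\one,\quad\ff^1(u)=\one+\theta(u),\quad\gf^1(v)=(1-\langle v\rangle)\one,\quad\ff^2(u)=\one+Q^{-1}\sin(Q\Re u),
\]
where the sine acts entrywise and all later denoisers equal $\one$.
We will choose $Q\ge n$ and a smooth $5$-Lipschitz map $\theta$ with $\sup\norm\theta\le1/n$.
At Gaussian inputs of bounded variance, every output is then within $O(1)$ of $\one$ in $L^2$.
So all the normalized inner products required in~\cite{KMCP} converge to one.

The vector $Z=u^1=A^\He\one$ is standard, and $c^1=-1/n$.
Direct substitution gives $\langle v^1\rangle=Z^\He f^1/n-b^1$ and
\[
u^2=Y(Z)+b^1Z+\frac{\theta(Z)-(Z^\He\theta(Z))Z}{n},\qquad Y(z)=\Big(1-\frac{z^\He\one}{n}\Big)z+\frac\one n .
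\]

Let $\mathcal O$ be the open subset of the torus $(\Rb/2\pi\mathbb Z)^n$ on which every coordinate has cosine greater than $1/2$.
For almost every $z$, the entries of $\Re z$ are rationally independent, so the ray in direction $\Re z$ is dense in the torus by Kronecker's theorem.
Every sufficiently long segment in that direction therefore meets $\mathcal O$, wherever it starts.
Hence, for large $Q$, the open sets
\[
O_s=\{z:Q\Re(Y(z)+sz)\in\mathcal O\},\qquad0\le s\le n^{-2},
\]
have a union of probability at least $1-1/n$.
Fix such a $Q\ge n$.
By inner regularity, there are finitely many disjoint compact sets $K_l\subset O_{s_l}$ of total probability at least $1-2/n$.
Let $s(\cdot)$ be a smooth, compactly supported function with values in $[0,n^{-2}]$ that equals $s_l$ on $K_l$.

Take a smooth $1$-periodic $\psi:\Rb\to\Rb$ with $\psi'=1$ on $[0,1-1/n]$ and $|\psi'|\le2n$.
Set
\[
\theta(u)=2n\,s(u)\,\varrho\,\psi(\Re u_1/\varrho)\,e_1 .
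\]
With $n$, $Q$, and $s(\cdot)$ fixed, let $\varrho\downarrow0$.
Then $\sup\norm\theta=O(\varrho)$, the Lipschitz constant of $\theta$ is at most $4+O(\varrho)$, and $b^1=s(Z)\psi'(\Re Z_1/\varrho)+O(\varrho)$.
For small $\varrho$, with probability at least $1-4/n$, the vector $Z$ lies in some $K_l$ and $\psi'(\Re Z_1/\varrho)=1$.
On this event, $u^2=Y(Z)+s_lZ+O(\varrho)$ uniformly.
By compactness, we can fix $\varrho$ so small that $Q\Re u^2\in\mathcal O$ there, and then
\[
b^2=\frac1{2n}\sum_j\cos(Q\Re u^2_j)>\frac14 .
\]
Finally, $\langle v^2\rangle=Z^\He f^2/n-b^2(1-\langle v^1\rangle)=-b^2+o_{\mathrm P}(1)$.
\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:counter}(ii)--(iv)}

\emph{Part (ii).}
Take $x_0=\sqrt n\,e_1$ and $w=0$.
Let $h$ be zero if $x_j$ lies in the real interval $[-1/n,1/n]$ for all $j\ge2$, and infinite otherwise.
Then $\eta_1(r)=r_1$, and for $j\ge2$ the map $\eta_j$ clips $\Re r_j$ to that interval.
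The $\tau_k$ are bounded, $\tau_1=1$, and $\beta_1\to1/\pi$.
By Step~2 of Appendix~\ref{app:convex}, $L$ is bounded.

Condition on the first column of $A$, which determines $z^0=y$ and $\hat\tau_1=1+o_{\mathrm P}(1)$.
The $n^3$ variables $\rho_j=\Re r_j^0$, $j\ge2$, are i.i.d.\ $\mathcal N(0,\hat\tau_1^2/2)$.
Hence $\hat H^2=2+\#\{j\ge2:|\rho_j|<1/n\}=O_{\mathrm P}(n^2)$.
Up to a term determined by the first column, $\Re[(z^0)^\He z^1]$ equals
\[
\sum_{j\ge2}\Big(\frac{\hat\tau_1^2}2\,1\{|\rho_j|<1/n\}-\rho_j\,\eta_j(r^0)\Big).
\]
The summands are centered, by Gaussian integration by parts.
Their variances and third absolute moments are of order $1/n$.
By Lyapunov's central limit theorem, the sum divided by $n$ has a nondegenerate Gaussian limit.
So $(\hat S^\He\hat S)_{01}=(z^0)^\He z^1/n$ does not concentrate.

\emph{Part (iii).}
Take $f^0=\sqrt n\,e_1$, $\gf^0(v)=v$, and $\ff^1(u)=(\sqrt n+\norm{u'}-n)e_2$, where $u'=(u_2,\dots,u_N)$.
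Then $R_{00}=S_{00}=1$ and $\Sigma_{11}\to1$.
Along the orbit, $(u^1)'=\hat\tau_1Z$ with $Z\in\Cb^{n^2}$ standard.
Moreover, $\norm Z=n+O_{\mathrm P}(1)$, and $\sqrt n(\hat\tau_1-1)$ converges in law to $X\sim\mathcal N(0,1/4)$.
Therefore $\norm{f^1}^2/n$ converges in law to $(1+X)^2$.

\emph{Part (iv).}
Take $f^0=\sqrt n\,e_1$, $\gf^0\equiv\one$, $\gf^1(v)=v$, $\ff^2\equiv0$, and
\[
\ff^1(u;\tau)=\sqrt n\,e_2+\big(1-n\tau/\norm u\big)_+u .
\]
All pivots tend to one, and (A4) holds with $\nu^1(z)=(\norm z-n)_+$.
The vector $u^1=Z$ is standard and $\hat\tau_1=1$.
The variable $W=(\norm Z-n)_+$ converges in law to $X_+$, with $X$ as above.
Differentiation gives $\hat H^2\le1+2W^2$ and $b^1=W+o_{\mathrm P}(1)$.
Corollary~\ref{cor:asymp} applies and yields $\langle v^1\rangle\to0$.
If $b^1$ is replaced by a deterministic $b_n$, then $\langle v^1\rangle$ becomes $W-b_n+o_{\mathrm P}(1)$, which does not tend to zero.
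\hfill$\blacksquare$

\end{document}
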